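\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\ssigma}{\boldsymbol\sigma}
\newcommand{\eeta}{\boldsymbol\eta}
\newcommand{\Qbar}{\overline{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\vspace{2mm}\noindent\textbf{#1:} }{\hfill$\Box$\par\vspace{3mm}}

\begin{document}

\title{Delayed CSMA of Logarithmic Order:\\ Throughput Optimality and Low Steady-State Delay\\ with One Local Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delayed CSMA of order $T$ generates each schedule from the one used $T$ slots earlier. Its throughput optimality was proved for queue-based fugacities, whereas its delay was analyzed for fixed fugacities. We give one adaptive fugacity rule that has both guarantees. The rule uses only a link's own arrival and activity counts, a common clock, and the number of links $N$. Consider Bernoulli arrivals on an arbitrary conflict graph, with access probabilities in $[e^{-N},1-e^{-N}]$, and suppose that every arrival rate can be raised by $\delta>0$ within the capacity region. For every $T$, all moments of the queue lengths stay bounded. If $T\ge 64\delta^{-2}\log(NT)$, the steady-state mean delay of every link is at most $17/\delta$. Both bounds have the best possible order in the worst case. No scheduler has delay $o(1/\delta)$ on two conflicting links. For each small $\delta$ there are arbitrarily large networks on which delayed CSMA with $T\le c\,\delta^{-2}\log N$ has average queue length at least $\sqrt N$ under every fugacity rule, even a centralized one. Fixed fugacities, in contrast, can require an order linear in $N$. The delay guarantee concerns the limit of large time, and the transient phase can be very long.
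\end{abstract}

\section{Introduction}

A wireless scheduler decides in each slot which links may transmit. Ideally it supports every feasible load, keeps packets waiting only briefly, and lets each link act on what it observes. Max-weight scheduling~\cite{TE} meets the first goal but needs a global optimization in every slot. CSMA algorithms based on Glauber dynamics meet the first and the third. Their parameters, called fugacities, are either learned from measured rates~\cite{JW,JSSW} or set as slowly growing functions of the queue lengths~\cite{RSS,GS,NTS}, and message passing can be avoided~\cite{JSSW,SST}.

Delay has been the hard part. Slowly growing fugacities force long queues~\cite{BBL}, and rapidly growing ones can destroy stability~\cite{GBW}. Low delay is known at reduced loads on graphs of bounded degree~\cite{JLNSW}, and for modified algorithms on special topologies~\cite{LM}.

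For general topologies, Kwak, Lee and Eun~\cite{KLE} proposed \emph{delayed CSMA}, which interleaves $T$ copies of the dynamics. They proved throughput optimality for every $T$, with $\log\log$ weights that involve the longest queue in the network. Their delay analysis assumes fixed fugacities and uses a Gaussian approximation. Lee, Yun, Shin, Yi and Yun~\cite{LYSYY} later proved that suitably chosen fixed fugacities give an asymptotic per-link delay independent of the network size $N$. They take $T$ logarithmic in the mixing time of the underlying chain, which can mean linear in $N$. Huang and Lin~\cite{HL} obtained size-independent delay with a number of virtual channels logarithmic in $N$. Their setting is utility maximization with flow control, where packets do not pile up while a link is starved.

In this paper, we keep the delayed CSMA algorithm and its exogenous arrivals, and change only the fugacities. Let $\delta$ be an amount that can be added to all arrival rates without leaving the capacity region. Under Bernoulli arrivals and a mild condition on the access probabilities, Theorem~\ref{thm:main} shows that our rule is throughput optimal for every $T$. All queue moments stay bounded, and no link needs to know $\delta$ or any other link's queue. The same rule gives every link a steady-state mean delay of at most $17/\delta$, once $T$ exceeds a constant times $\delta^{-2}\log(N/\delta)$. Theorem~\ref{thm:lower} shows that, for small $\delta$ and in the worst case over large networks, no fugacity rule can reduce this order by more than a constant factor.

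A new rule is needed for this. Under the weights of~\cite{KLE}, the queues of two conflicting links are exponentially long in $1/\delta$, whatever the value of $T$ (Proposition~\ref{prop:queue}). Under fixed fugacities, the queues on a complete bipartite graph are exponentially long in $N$ unless $T>N/16$ (Proposition~\ref{prop:fixed}).

Several ingredients are borrowed. Letting the fugacity depend on the number of channels a link holds is the idea of Huang and Lin~\cite{HL}. Exponential potentials are standard for covering problems~\cite{Young}, and our path estimate follows Holley and Stroock~\cite{HS}. The slow parameter update is of the type used in~\cite{JW,JSSW}. The proof of Theorem~\ref{thm:lower} adapts the encoding argument of Larsen and Nelson~\cite{LN} to a consistency graph as in~\cite{FGLSS}. The main new step is to show that, with an exponential potential, the periods in which a link is underserved are rare enough to offset their length.

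Section 2 describes the model. Section 3 shows the limits of the existing rules and presents ours. Section 4 proves the delay and throughput guarantees. Section 5 proves the lower bound on the order, and Section 6 concludes.

\section{Preliminaries}

\subsection{Network Model}

The network is a conflict graph on a set $\N$ of $N\ge2$ links. Let $\Omega\subseteq\{0,1\}^{\N}$ be its family of independent sets, and let $\ssigma(t)\in\Omega$ be the schedule in slot $t$. The arrivals $A_v(t)$ are independent Bernoulli variables with means $\eta_v>0$. The queues start empty and obey
\begin{equation*}
Q_v(t)=[Q_v(t-1)+A_v(t)-\sigma_v(t)]^+,\qquad t\ge1.
\end{equation*}
A link may be active while its queue is empty. Logarithms are natural unless a base is shown.

\subsection{Delayed CSMA}

In each slot, link $v$ makes an attempt with a fixed access probability $a_v\in(0,1)$, independently of everything else. The \emph{decision schedule} $D(t)$ consists of the links that attempt while none of their neighbors does. We write $m_v=\pr\{v\in D(t)\}$.

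Delayed CSMA of order $T$~\cite{KLE} starts from $\ssigma(t)=0$ for $t\le0$ and proceeds as follows. A link $v\notin D(t)$ sets $\sigma_v(t)=\sigma_v(t-T)$. A link $v\in D(t)$ is inactive if one of its neighbors was active in slot $t-T$. Otherwise it is active with probability $\lambda_v(t)/(1+\lambda_v(t))$, using its own coin. We call $\lambda_v(t)=e^{W_v(t)}$ the fugacity and $W_v(t)$ the weight. A \emph{fugacity rule} is any way of choosing the $\lambda_v(t)$ that does not anticipate future arrivals or attempts.

\subsection{Capacity Region, Stability and Delay}

The capacity region $\mathbb{C}$ is the convex hull of $\Omega$. We say that $\eeta$ has \emph{slack} $\delta>0$ if
\[
\eeta+\delta\one\in\mathbb{C}.
\]
Every interior point has positive slack. A rate vector in $(1-\epsilon)\mathbb{C}$, as considered in~\cite{KLE}, has slack $\epsilon/\chi$, where $\chi$ is the chromatic number of the graph. Define the average queue length
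\[
\Qbar=\limsup_{L\to\infty}\frac1{L}\sum_{t=1}^{L}\frac1N\sum_{v\in\N}\Ex\{Q_v(t)\}.
\]
We call an algorithm \emph{throughput optimal} if $\Qbar<\infty$ whenever $\eeta$ has positive slack. This implies the criterion proved in~\cite{KLE}, which bounds the time average of $\Ex\{\log\log(Q_v(t)+e)\}$. In accordance with Little's law, the \emph{steady-state mean delay} of link $v$ is $\lim_t\Ex\{Q_v(t)\}/\eta_v$.

A queue grows by at most one per slot, so $\sum_{t\le L}Q_v(t)\ge Q_v(L)^2/2$. Thus $\Qbar<\infty$ gives $\Ex\{Q_v(L)\}=O(\sqrt L)$, and hence
\begin{equation}\label{eq:rate}
\Qbar<\infty\quad\Longrightarrow\quad\liminf_{L\to\infty}\frac1L\sum_{t=1}^L\Ex\{\sigma_v(t)\}\ge\eta_v\quad\text{for all }v.
\end{equation}

\section{Delayed CSMA with Slot-Count Feedback}

\subsection{Motivation}

We first examine the two kinds of rule used in~\cite{KLE}. The argument for part (b) below is in the spirit of the clique bounds of~\cite{BBL}.

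\begin{proposition}[Queue-based fugacities]\label{prop:queue}
Consider two conflicting links with $\eta_1=\eta_2=\frac12-\delta$, where $0<\delta\le\frac14$.

(a) Every scheduler has $\Qbar\ge1/(64\delta)$.

(b) Suppose that $\lambda_v(t)\le\psi(Q_1(t-1)+Q_2(t-1))$, where $\psi\ge0$ is continuous, concave and nondecreasing. Let $m=\min\{m_1,m_2\}$. Then, for every order $T$, either $\Qbar=\infty$ or $1+\psi(2\Qbar)\ge m/(4\delta)$.
\end{proposition}

\begin{pf}
(a) The total backlog dominates that of a single queue that receives both arrival streams and is served in every slot. This is a birth-death chain with up and down probabilities $\eta_1^2$ and $(1-\eta_1)^2$. Its stationary mean is $\eta_1^2/(2\delta)\ge1/(32\delta)$.

(b) Let $J_t$ indicate that no link is active in slot $t$. If the link active in slot $t-T$ is selected in slot $t$ and turns off, then $J_t=1$. Therefore
\[
\Ex\{J_t\}\ge m\,\Ex\Big\{\frac1{1+\psi(Q_1(t-1)+Q_2(t-1))}\Big\}-m\,\Ex\{J_{t-T}\}.
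\]
If $\Qbar<\infty$, the time average of $\Ex\{J_t\}$ has upper limit at most $2\delta$ by (\ref{eq:rate}). The function $1/(1+\psi)$ is convex and nonincreasing, so averaging and Jensen's inequality give $2\delta(1+m)\ge m/(1+\psi(2\Qbar))$.
\end{pf}

The weights of~\cite{KLE} satisfy (b) with $\psi(q)=\log(q+e)$. They therefore give $2\Qbar\ge e^{m/(4\delta)-1}-e$ for every $T$. Fugacities $(1+Q_v)^\gamma$ with $0<\gamma<1$ likewise give queues of order at least $\delta^{-1/\gamma}$.

\begin{proposition}[Fixed fugacities]\label{prop:fixed}
Consider the complete bipartite graph with $n=N/2$ links on each side and all $\eta_v=\frac14$, so that the slack is $\frac14$. If $N$ is large enough and $T\le N/16$, then any constant fugacities give $\Qbar\ge e^{N/80}$.
\end{proposition}

\begin{pf}
The $T$ interleaved chains are independent, and each converges to the law $\pi(\ssigma)\propto\prod_v\lambda_v^{\sigma_v}$. Suppose that $\Qbar<\infty$. Then (\ref{eq:rate}) forces $\lambda_v/(1+\lambda_v)\ge\frac14$. The normalizing constant is at least the product of the $1+\lambda_v$ over one side, so $\pi(0)\le(3/4)^n$.

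A stationary chain has an active right link with probability at least $\frac14$. It must then visit the empty schedule before it activates a left link. With probability at least $\frac18$, it therefore activates no left link during $\ell=\lfloor(4/3)^n/8\rfloor$ steps. All $T$ chains do so with probability at least $8^{-T}$, independently of the arrivals. Each left link thus has $\liminf_t\Ex\{Q_v(t)\}\ge8^{-T}\ell/4$. The claim follows from $T\le n/8$ and $\log\frac43-\frac18\log8>\frac1{40}$.
\end{pf}

\subsection{Our Approach}

In Proposition~\ref{prop:fixed}, nothing stops all $T$ chains from favoring the same side. We couple the chains through the count
\[
K_v(t)=\sum_{i=1}^{T-1}\sigma_v(t-i),
\]
which link $v$ can read from the past states it already stores. The fewer slots a link holds, the more aggressive it becomes. Put
\begin{equation*}
\alpha=\sqrt{\frac{\log(NT)}{T}},\qquad \phi(b,k)=\exp\big(\alpha((1+b)T-k)\big).
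\end{equation*}
Each link also keeps an estimate $b_v$ of its arrival rate and an offset $r_v\ge0$. The offset secures stability when $T$ is too small for the load. We call the slots $(n-1)T+1,\dots,nT$ \emph{frame} $n$, and group the frames into consecutive \emph{epochs}. Epoch $i=1,2,\dots$ has $2^i$ frames.

\begin{algorithm}[h]
\caption{Delayed CSMA with slot-count feedback, at link $v$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $b_v=r_v=0$.
\FOR{epochs $i=1,2,\dots$}
\STATE In each slot $t$ of the epoch, run delayed CSMA with
\[W_v(t)=r_v+\phi(b_v,K_v(t))-\phi(b_v,K_v(t)+1).\]
\STATE Let $\hat\eta^i_v$ and $\hat s^i_v$ be the averages of $A_v(t)$ and $\sigma_v(t)$ over the epoch.
\STATE Set $b_v\leftarrow\hat\eta^i_v$ and
$r_v\leftarrow\Big[r_v+\frac1i\Big(\hat\eta^i_v-\hat s^i_v+\frac1{T(1+r_v)}\Big)\Big]^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever we analyze Algorithm~\ref{alg}, we assume
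\begin{equation}\label{eq:access}
e^{-N}\le a_v\le1-e^{-N}\quad\text{for all }v.
\end{equation}
For instance, $a_v=\frac14$ is always allowed. Under (\ref{eq:access}), every pattern of attempts in a slot has probability at least $e^{-N^2}$.

\subsection{High-order Markov Chain Model}

Freeze the parameter $\theta=(b,r)\in[0,1]^N\times\R_+^N$. The schedules then form a Markov chain of order $T$. Record the last $T$ of them as $x=(x_1,\dots,x_T)\in\X=\Omega^T$, where position $j$ holds the latest schedule used in a slot congruent to $j$ modulo $T$. Let $k_v(x)=\sum_jx_{j,v}$. Let $X_n$ be the state at the end of frame $n$, and let $P_\theta$ be the transition matrix of $(X_n)$.

\begin{lemma}\label{lem:gibbs}
Every slot preserves the distribution
\[
\pi_\theta(x)=\frac1{\Lambda(\theta)}\exp\Big(\sum_{v}\big[r_vk_v(x)-\phi(b_v,k_v(x))\big]\Big),
\]
where $\Lambda(\theta)$ is the normalizing constant. Moreover, for some $c>0$ that does not depend on $\theta$,
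\begin{equation}\label{eq:doeblin}
P_\theta(x,0)\ge\kappa(\theta):=c\,e^{-T\sum_vr_v}\quad\text{for all }x\in\X.
\end{equation}
\end{lemma}

\begin{pf}
In a slot $t\equiv j$ we have $K_v(t)=\sum_{l\ne j}x_{l,v}$. Under $\pi_\theta$, the conditional law of $x_j$ given the other positions is therefore proportional to $\prod_v\lambda_v(t)^{x_{j,v}}$ on $\Omega$. Since $D(t)$ is an independent set, the update resamples $(x_{j,v})_{v\in D(t)}$ from its conditional law given all other coordinates. This preserves $\pi_\theta$.

For (\ref{eq:doeblin}), let exactly the links of $x_j$ attempt in the $j$th slot of the frame, for each $j$. All of them are selected. Since $\phi$ is bounded on $[0,1]\times[0,T]$, each turns off with probability at least a constant times $e^{-r_v}$.
\end{pf}

The law $\pi_\theta$ is invariant under permutations of the positions. Consequently, the stationary sequence of schedules is invariant under a shift by one slot. Also, given $k_v$, the positions held by $v$ form a uniformly random subset of size $k_v$. We denote the stationary service rate by $s_v(\theta)=\pi_\theta(k_v)/T$, where $\pi(f)$ stands for the mean of $f$ under $\pi$.

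By (\ref{eq:doeblin}), the chain is within $(1-\kappa(\theta))^n$ of $\pi_\theta$ in total variation after $n$ frames. For $f:\X\to[0,1]$, the function $g=\sum_{n\ge0}(P_\theta^nf-\pi_\theta(f))$ thus satisfies $|g|\le1/\kappa(\theta)$ and the Poisson equation $g-P_\theta g=f-\pi_\theta(f)$. For any sequence of states,
\begin{equation}\label{eq:mart}
\sum_{n=1}^m\big(f(X_n)-\pi_\theta(f)\big)=\sum_{n=1}^m\big(g(X_n)-P_\theta g(X_{n-1})\big)+P_\theta g(X_0)-P_\theta g(X_m).
\end{equation}
Under $P_\theta$, the sum on the right is a martingale with increments bounded by $2/\kappa(\theta)$.

\section{Delay and Throughput Analysis}

This section proves our main result.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} on any conflict graph, with access probabilities satisfying (\ref{eq:access}) and Bernoulli arrivals whose rates have slack $\delta>0$.

(a) For every $T\ge1$, every link $v$ and every $p\ge1$, the moment $\Ex\{Q_v(t)^p\}$ converges to a finite limit. In particular, the algorithm is throughput optimal.

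(b) If
\begin{equation}\label{eq:T}
T\ge64\,\delta^{-2}\log(NT),
\end{equation}
then $\lim_{t\to\infty}\Ex\{Q_v(t)\}\le17\eta_v/\delta$ for every link $v$. That is, every link has steady-state mean delay at most $17/\delta$.
\end{theorem}

Condition (\ref{eq:T}) holds for all $T\ge C\delta^{-2}\log(N/\delta)$, where $C$ is an absolute constant. By Proposition~\ref{prop:queue}(a), the order $1/\delta$ of the delay cannot be improved in general.

\subsection{Delay Performance}

Throughout this subsection we assume (\ref{eq:T}) and freeze the parameter at $\theta=(\eeta,0)$. We will see in Section~\ref{sec:TO} that the algorithm converges to this value. Dropping $\theta$ from the notation, we have
\[
\pi(x)=\frac{e^{-U(x)}}{\Lambda},\qquad U(x)=\sum_v\phi(\eta_v,k_v(x)).
\]
We call $U$ the energy. Condition (\ref{eq:T}) says that $\alpha\le\delta/8$. Since $\delta<1$, it also implies $T\ge64$ and $NT\ge128$. Define three energy levels,
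\[
B_0=e^{\alpha(1-\delta+\alpha)T}\ge1,\qquad \Gamma=(NT)^2B_0,\qquad B=e^{\alpha(1-\delta/2)T}.
\]
Since $B/B_0\ge e^{3\alpha^2T}=(NT)^3$, we have
\begin{equation}\label{eq:levels}
B\ge128\,\Gamma.
\end{equation}

A \emph{flip} is a move within $\X$ that changes a single coordinate $x_{j,v}$. Let $x^*$ be a minimizer of $U$. The first lemma says that the barrier around a state of high energy is only a small fraction of that energy.

\begin{lemma}\label{lem:path}
We have $U(x^*)\le\Gamma$. Every $x\in\X$ is joined to $x^*$ by a path of flips along which the energy is at most $H(x)=\max\{e^\alpha U(x),\Gamma\}$.
\end{lemma}

\begin{pf}
The schedule in one position can be replaced by any other through flips, by first emptying the position and then refilling it. No $k_v$ falls by more than one in the process. The energy therefore stays below $e^\alpha$ times its initial value.

\emph{Descent.} Replace a uniformly random position of $x$ by an independent random schedule with mean $\eeta+\delta\one$, and call the result $x'$. The change $\zeta_v=k_v(x')-k_v(x)$ lies in $\{-1,0,1\}$ and has mean $\eta_v+\delta-k_v(x)/T$. Put
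\[
z_v=\alpha\big((\eta_v+\delta-\alpha)T-k_v(x)\big),\qquad\text{so that}\qquad\phi(\eta_v,k_v(x))=B_0e^{z_v}.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\Ex\{e^{-\alpha\zeta_v}\}-1\le-z_v/T$. Using $ze^z\ge e^z-1$, we obtain
\[
\Ex\{U(x')\}-U(x)\le-\frac{B_0}{T}\sum_vz_ve^{z_v}\le-\frac{U(x)-NB_0}{T}.
\]
Thus, if $U(x)>NB_0$, some replacement strictly lowers the energy. It follows that $U(x^*)\le NB_0\le\Gamma$. It also follows that $x$ is joined to a state $y$ with $U(y)\le NB_0$ by a path of energy at most $e^\alpha U(x)$.

\emph{From $y$ to $x^*$.} Order the positions uniformly at random. Let $y^{(j)}$ agree with $x^*$ in the first $j$ of them and with $y$ elsewhere. Then $k_v(y^{(j)})-k_v(y)$ is a sum of $j$ samples drawn without replacement from $T$ numbers in $[-1,1]$. By Hoeffding's lemma and his comparison with sampling with replacement~\cite[Theorem~4]{Hoe},
\[
\Ex\{e^{-\alpha k_v(y^{(j)})}\}\le e^{\alpha^2T/2}\,e^{-\alpha\Ex\{k_v(y^{(j)})\}}.
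\]
The mean of $k_v(y^{(j)})$ is $(1-\frac jT)k_v(y)+\frac jTk_v(x^*)$, and $e^{\alpha^2T/2}=\sqrt{NT}$. By convexity,
\[
\Ex\{U(y^{(j)})\}\le\sqrt{NT}\,\Big[\Big(1-\frac jT\Big)U(y)+\frac jT\,U(x^*)\Big]\le\sqrt{NT}\,NB_0.
\]
Summing over $j$, we find an order for which $U(y^{(j)})\le(NT)^{3/2}B_0$ for all $0\le j<T$. The corresponding replacements lead from $y$ to $x^*$ with energy at most $e^\alpha(NT)^{3/2}B_0\le\Gamma$.
\end{pf}

Now fix a link $v$ and put $\tau=\eta_v+\delta/2$. Call a state $x$ \emph{bad} if $k_v(x)<\tau T$. A bad state has $U(x)>B$. Let $\xi$ be the indicator of the bad states, and let $p_0=\pi(\xi)$. A bound on $p_0$ alone would not control the queue, because a bad period can last very long. The solution of the Poisson equation accounts for the duration as well.

\begin{lemma}\label{lem:poisson}
Let $g$ solve $g-Pg=\xi-p_0$, with its additive constant chosen so that $g(x^*)=0$. Then $p_0\le T^{-3}$ and $\pi(|g|)\le T^{-3}$.
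\end{lemma}

\begin{pf}
The matrix $P$ need not be reversible, but stationarity alone gives
\[
\D:=\frac12\sum_{x,y}\pi(x)P(x,y)(g(x)-g(y))^2=\pi\big(g\,(g-Pg)\big)=\pi\big(g\,(\xi-p_0)\big).
\]
Suppose that $x$ and $y$ differ by a flip of link $u$ in position $j$. With probability at least $e^{-N^2T}$, the only attempt in a frame is made by $u$ in the $j$th slot. The flip then occurs with probability $\pi(y)/(\pi(x)+\pi(y))$. Hence
\[
\pi(x)P(x,y)\ge\tfrac12e^{-N^2T}\min\{\pi(x),\pi(y)\},
\]
and the same holds with $x$ and $y$ exchanged.

Erase the loops from the path of Lemma~\ref{lem:path}, so that its length is at most $|\X|\le2^{NT}$. The Cauchy--Schwarz inequality along this path gives
\[
g(x)^2\le2|\X|\,e^{N^2T}\Lambda\,e^{H(x)}\,\D.
\]
We have $\Lambda\ge e^{-\Gamma}$ and $H(x)\le\frac32U(x)+\Gamma$. Also $|\X|\,(2|\X|e^{N^2T})^{1/2}\le e^{(NT)^2}\le e^\Gamma$. Together these yield
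\[
\pi(x)|g(x)|\le|\X|^{-1}e^{2\Gamma-U(x)/4}\sqrt{\D}.
\]
Summing over all states, and then over the bad states only, we get
\[
\pi(|g|)\le e^{2\Gamma}\sqrt\D,\qquad\pi(|g|\xi)\le e^{2\Gamma-B/4}\sqrt\D.
\]
Moreover $p_0\le|\X|e^{\Gamma-B}\le e^{2\Gamma-B}$. Therefore
\[
\D\le\pi(|g|\xi)+p_0\,\pi(|g|)\le2e^{4\Gamma-B/4}\sqrt\D,
\]
and so $\pi(|g|)\le2e^{6\Gamma-B/4}$. By (\ref{eq:levels}), both $p_0$ and $\pi(|g|)$ are at most $e^{-\Gamma}\le T^{-3}$.
\end{pf}

Let $(X_n)_{n\in\mathbb Z}$ be stationary. Charge $T$ packets for each bad frame, and remove one packet per frame. The resulting backlog is
\[
V_n=\max_{m\ge0}\Big(T\sum_{i=0}^m\xi(X_{n-i})-m\Big).
\]

\begin{lemma}\label{lem:V}
$\Ex\{V_0\}\le0.1$.
\end{lemma}

\begin{pf}
Since $Tp_0<1$, identity (\ref{eq:mart}) and Azuma's inequality show that the $m$th term of the maximum is positive with probability exponentially small in $m$. So $V_0$ has finite moments.

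Put $Y_n=[V_{n-1}-1]^+$, so that $V_n=Y_n+T\xi(X_n)$. As $V_0$ is a nonnegative integer, $Y_1^2\le V_0^2-V_0$. By stationarity,
\[
\Ex\{V_0\}\le\Ex\{V_0^2\}-\Ex\{Y_0^2\}=2T\,\Ex\{Y_0\xi(X_0)\}+T^2p_0.
\]
The Poisson equation, the Markov property and stationarity give
\[
\Ex\{Y_0(\xi(X_0)-p_0)\}=\Ex\{Y_0(g(X_0)-g(X_1))\}=\Ex\{(Y_1-Y_0)g(X_1)\}\le T\pi(|g|).
\]
Hence $(1-2Tp_0)\Ex\{V_0\}\le2T^2\pi(|g|)+T^2p_0\le3/T$. The claim follows since $T\ge64$.
\end{pf}

It remains to handle the frames that are not bad. We use two published facts.
\begin{itemize}
\item[(F1)] A random walk whose i.i.d.\ steps have mean $-d<0$ and variance $w$ has expected supremum at most $w/(2d)$~\cite{King}.
\item[(F2)] The membership indicators of a uniformly random subset of given size are negatively associated~\cite{JP}, and so are their images under a common monotone map. If $u_1,\dots,u_n$ are negatively associated and $f$ is convex and nondecreasing, then $\Ex\{f(\max_\ell\sum_{i\le\ell}u_i)\}$ is at most its value for independent variables with the same marginals~\cite[Theorem~1]{Shao}.
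\end{itemize}

\begin{proposition}\label{prop:delay}
Under (\ref{eq:T}) and with $\theta=(\eeta,0)$, the stationary queue length
\[
Q_v^*=\sup_{n\ge0}\sum_{i=0}^{n-1}\big(A_v(-i)-\sigma_v(-i)\big)
\]
satisfies $\Ex\{Q_v^*\}\le17\eta_v/\delta$.
\end{proposition}

\begin{pf}
With $\theta$ frozen, the service process is independent of the arrivals. Keep this service process, and first feed the queue with Bernoulli arrivals $A'$ of rate $\eta'=\max\{\eta_v,\delta/8\}$. Call the stationary queue length $Q'$. Put $d=(\tau-\eta')/2$ and $\rho=\tau-d$. Then $d\ge3\delta/16$ and $\tau\le5\eta'$. We have $Q'\le Q^A+Q^S$, where
\[
Q^A=\sup_{n\ge0}\sum_{i=0}^{n-1}(A'(-i)-\rho),\qquad Q^S=\sup_{n\ge0}\sum_{i=0}^{n-1}(\rho-\sigma_v(-i)).
\]
By (F1), $\Ex\{Q^A\}\le\eta'/(2d)$.

For $m\ge0$, let $Z_m=0$ if $X_{-m}$ is bad, and otherwise let
\[
Z_m=\max_{0\le\ell\le T}\sum_{i=0}^{\ell-1}\big(\rho-\sigma_v(-mT-i)\big).
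\]
Write $n=mT+\ell$ with $0\le\ell<T$ in the definition of $Q^S$. A complete frame $-i$ contributes at most $T\xi(X_{-i})-dT$. The incomplete frame contributes at most $T\xi(X_{-m})+Z_m$. Thus
\begin{equation}\label{eq:QS}
Q^S\le V_0+\sum_{m\ge0}\big[Z_m-m(dT-1)\big]^+.
\end{equation}

Let $\nu=2d/\tau$. A Bernoulli variable $\sigma$ with mean at least $\tau$ satisfies
\[
\Ex\{e^{\nu(\rho-\sigma)}\}\le\exp\big(\nu\rho-\tau(\nu-\nu^2/2)\big)=1.
\]
A walk with independent steps $\rho-\sigma$ therefore ever exceeds $y\ge0$ with probability at most $e^{-\nu y}$. Conditioning on $k_v(X_{-m})$ and applying (F2), we get
\[
\Ex\{[Z_m-y]^+\}\le e^{-\nu y}/\nu\qquad\text{for }y\ge0.
\]
By (\ref{eq:T}), $dT\ge2$ and $\nu(dT-1)\ge d^2T\ge\frac94\log(NT)\ge10$. The sum in (\ref{eq:QS}) thus has mean at most $1.01/\nu$. With Lemma~\ref{lem:V} and $\eta'\ge\delta/8$, this gives
\[
\Ex\{Q'\}\le\frac{\eta'+1.01\tau}{2d}+0.1\le\Big(6.05\cdot\frac83+0.8\Big)\frac{\eta'}{\delta}\le\frac{17\eta'}{\delta}.
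\]

Finally, mark each packet independently with probability $\eta_v/\eta'$, and serve the packets in order of arrival. The mean number of marked packets in the queue is $(\eta_v/\eta')\Ex\{Q'\}$. Deleting the unmarked packets can only reduce the number of marked ones waiting, and it produces a queue distributed as $Q_v^*$.
\end{pf}

If each link knows its own arrival rate and (\ref{eq:T}) holds, Proposition~\ref{prop:delay} applies directly and no epochs are needed.

\subsection{Throughput Optimality}\label{sec:TO}

We now let $T$ be arbitrary and let the parameter evolve as in Algorithm~\ref{alg}. The update of $r$ is a noisy projected gradient step for a convex function. The epochs grow much faster than the mixing time, so the noise becomes negligible.

\begin{proposition}\label{prop:TO}
Let $T\ge1$, and let $\eeta$ have positive slack. There is a parameter $\theta^*=(\eeta,r^*)$ with the following properties.

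(i) $s_v(\theta^*)>\eta_v$ for all $v$.

(ii) If $s_v(\eeta,0)\ge\eta_v+1/T$ for all $v$, then $r^*=0$.

(iii) Let $Q_v^*$ be the stationary queue length with the parameter frozen at $\theta^*$. Under Algorithm~\ref{alg}, $\Ex\{Q_v(t)^p\}\to\Ex\{(Q_v^*)^p\}<\infty$ for all $v$ and all $p\ge1$.
\end{proposition}

\begin{pf}
The proof is given in the Appendix.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:TO}(iii). Under (\ref{eq:T}), Lemma~\ref{lem:poisson} gives
\[
s_v(\eeta,0)\ge(\eta_v+\delta/2)(1-T^{-3})\ge\eta_v+1/T
\]
for every $v$, because $\delta T\ge64$. Hence $r^*=0$, and part (b) follows from Propositions~\ref{prop:TO}(iii) and~\ref{prop:delay}.
\end{pf}

\section{Impact of the Order Parameter}

We next show that the order in Theorem~\ref{thm:main}(b) is forced by the delayed CSMA mechanism. The fugacity rule may now use the graph, the arrival rates and the history of the whole network.

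\begin{theorem}\label{thm:lower}
Let $0<\delta\le2^{-9}$, and let $n\ge\delta^{-4}$ be an integer. There are a conflict graph with $N=8n^{12}$ links and arrival rates with slack $\delta$ such that the following holds. For every order
\[
T\le2^{-23}\,\delta^{-2}\log N,
\]
every choice of access probabilities and every fugacity rule, delayed CSMA has $\Qbar\ge\sqrt N$.
\end{theorem}

\begin{pf}
We first find rates that no short periodic schedule can nearly serve. We then embed them in a network where the schedule stays almost periodic for a long time.

\emph{Step 1: a family of rate vectors.} Consider assignments of signs to $2n$ variables $y_1,\dots,y_n,z_1,\dots,z_n$. Let $G_0$ be the graph whose $4n^2$ vertices are the statements ``$y_i=\varepsilon$ and $z_j=\varepsilon'$'', with $\varepsilon,\varepsilon'\in\{\pm1\}$. Two statements are adjacent if they contradict each other. The statements that are true under an assignment form an independent set, and every independent set is contained in one of this form.

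Let $q$ be the largest odd integer smaller than $2^{-15}\delta^{-2}$. Then $q\ge7$ and $2^{-16}\delta^{-2}\le q\le\sqrt n$. Let $S=(S_1,\dots,S_n)$ be a tuple of $q$-element subsets of $\{1,\dots,n\}$. Choose the $z_j$ independently and uniformly, and let $y_i$ be the majority of $(z_j)_{j\in S_i}$. The statement $u=(i,j,\varepsilon,\varepsilon')$ is then true with probability
\[
p_S(u)=\frac{1+\varepsilon\varepsilon'\beta\,\one\{j\in S_i\}}4,\qquad\beta=2^{1-q}\binom{q-1}{(q-1)/2}.
\]
Here $\frac12\ge\beta\ge(2q)^{-1/2}>128\delta$. In particular, $p_S(u)\ge\frac18$.

\emph{Step 2: one of them has no short period.} A \emph{$T$-list} is a sequence of at most $(\frac12+8\delta)T$ assignments. It \emph{covers} $S$ if every statement $u$ is true under at least $(p_S(u)/2-2\delta)T$ of its members.

Each assignment satisfies exactly one of the four statements with given $(i,j)$. In a list that covers $S$, each $u$ is therefore true at most $(p_S(u)/2+14\delta)T$ times. If the list also covers $S'$, then $|p_S(u)-p_{S'}(u)|\le32\delta<\beta/4$ for all $u$, which forces $S=S'$.

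Put $T_0=\frac q8\log_2n$. The number of pairs consisting of an order $T\le T_0$ and a $T$-list is at most $4\cdot4^{nT_0}=4n^{qn/4}$. The number of tuples $S$ is $\binom nq^n\ge n^{qn/2}$, which is larger. Fix a tuple $S$ that is not covered by any $T$-list with $T\le T_0$. Since $\log N\le13\log n$, every order in the statement of the theorem satisfies $T\le T_0$.

\emph{Step 3: the network.} Take two sides, each made of $M=n^{10}$ disjoint copies of $G_0$. Join every link on one side to every link on the other. There are $8n^{12}$ links. Give each copy of $u$ the arrival rate $p_S(u)/2-\delta>0$. Choosing a side by a fair coin and using the random assignment of Step 1 in all its copies shows that these rates have slack $\delta$.

Let $w_1$ and $w_2$ be the sums of the access probabilities on the two sides, numbered so that $w_1\le w_2$. The expected number of links of side 1 in $D(t)$ is at most $w_1e^{-w_2}\le1/e$.

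\emph{Step 4: the backlog.} We may assume $\Qbar<\infty$. In a copy on side 2, the four links with given $(i,j)$ form a clique of total arrival rate $\frac12-4\delta$. By (\ref{eq:rate}), the expected fraction of slots in which side 1 has an active link has upper limit at most $\frac12+4\delta$. Let $E_t$ be the event that side 1 has an active link in at most $(\frac12+8\delta)T$ of the slots $t-T+1,\dots,t$. Markov's inequality gives
\begin{equation}\label{eq:Et}
\liminf_{L\to\infty}\frac1L\sum_{t=1}^L\pr\{E_t\}\ge1-\frac{1+8\delta}{1+16\delta}\ge4\delta.
\end{equation}

Suppose that $E_t$ holds, and consider a copy on side 1. Its schedules in the slots counted by $E_t$ extend to a $T$-list, which does not cover $S$. So the copy contains a link $v$ that was active in fewer than $(\eta_v-\delta)T$ of the last $T$ slots.

Let $\ell=T\lfloor M/T\rfloor$, which lies in $[M/2,M]$ because $T\le M$. Call the copy \emph{untouched} if none of its links is selected in slots $t+1,\dots,t+\ell$. An untouched copy repeats its last $T$ schedules, whatever the fugacities are. Its link $v$ is then offered at most $(\eta_v-\delta)\ell$ services. The arrivals in these slots are independent of the attempts and of the history up to time $t$. Given that history and the attempts, $Q_v(t+\ell)$ therefore has mean at least $\delta\ell$.

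The expected number of untouched copies on side 1 is at least $M-\ell/e\ge M/2$, independently of the history. Hence
\[
\sum_v\Ex\{Q_v(t+\ell)\}\ge\pr\{E_t\}\,\delta M^2/4.
\]
By (\ref{eq:Et}), $\Qbar\ge\delta^2M^2/N=\delta^2n^8/8\ge\sqrt N$.
\end{pf}

On these networks $\log(N/\delta)\le2\log N$. Raising $T$ by a constant factor thus takes the best achievable average queue length from at least $\sqrt N$ to at most $17/\delta$.

\section{Conclusion}

We have given one local fugacity rule under which delayed CSMA, with Bernoulli arrivals and access probabilities satisfying (\ref{eq:access}), is throughput optimal for every order. With an order of about $\delta^{-2}\log(N/\delta)$, it has steady-state mean delay $O(1/\delta)$ at every link of every conflict graph. In the worst case over large networks and for small $\delta$, both the delay and the order are optimal up to constant factors.

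These results do not bound the transient phase. The weights can be exponentially large in $\alpha T$, so convergence can be extremely slow. The hardness results of~\cite{STT} indicate that short transients cannot be expected on all graphs. Finding the classes of graphs on which the same steady state can be reached quickly remains open.

\section*{Appendix}

\textbf{Proof of Proposition~\ref{prop:TO}:}
In this appendix, $C$ and $c$ denote positive constants that may depend on the graph, $T$, $\eeta$ and the access probabilities. We write $\|\cdot\|$ for the Euclidean norm. On $\R_+^N$, define
\[
F(r)=\frac1T\log\Lambda(\eeta,r)-\sum_v\eta_vr_v-\frac1T\sum_v\log(1+r_v).
\]
This function is strictly convex, and
\[
\partial_vF(r)=s_v(\eeta,r)-\eta_v-\frac1{T(1+r_v)}.
\]
Placing the same schedule in all $T$ positions shows that
\[
\frac1T\log\Lambda(\eeta,r)\ge\max_{\ssigma\in\Omega}r\cdot\ssigma-C\ge r\cdot(\eeta+\delta\one)-C.
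\]
So $F(r)\to\infty$ as $\|r\|\to\infty$, and $F$ has a unique minimizer $r^*$ on $\R_+^N$. At this minimizer $\nabla F(r^*)\ge0$, which proves (i). The hypothesis of (ii) says that $\nabla F(0)\ge0$, which by convexity gives $r^*=0$.

For (iii), we first show that the parameter $\theta^j=(b^j,r^j)$ used in epoch $j$ converges with very high probability.

\begin{lemma}\label{lem:conv}
For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $i\ge1$,
\[
\pr\{\|\theta^j-\theta^*\|>\gamma\text{ for some }j\ge i\}\le C_\gamma e^{-i^2}.
\]
\end{lemma}

\begin{pf}
It suffices to treat large $i$. Each $r_v$ changes by at most $2/j$ at the end of epoch $j$. Thus $\|r^j\|\le C\log(2j)$ and $\kappa(\theta^j)\ge cj^{-C}$. Epoch $j$ has $2^j$ frames. Conditionally on its starting state, apply (\ref{eq:mart}) with $f=k_v/T$ and Azuma's inequality, and apply Hoeffding's inequality to the arrivals. This gives
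\[
\pr\{\|\hat s^j-s(\theta^j)\|+\|\hat\eta^j-\eeta\|>1/j\}\le C\exp(-2^{j/2}).
\]
Let $i_0=\lceil4\log_2i\rceil$. Outside an event of probability $Ce^{-i^2}$, none of these deviations occurs for any $j\ge i_0$. Assume this from now on.

For $j>i_0$ we have $\|b^j-\eeta\|\le1/(j-1)$. The derivative of $s_v(b,r)$ in $b_u$ is minus the covariance of $k_v$ and $\alpha\phi(b_u,k_u)$, so it is bounded uniformly in $(b,r)$. Therefore
\[
r^{j+1}=\Big[r^j-\frac1j\big(\nabla F(r^j)+\Delta^j\big)\Big]^+,\qquad\|\Delta^j\|\le C/j.
\]
Let $u_j=\|r^j-r^*\|$. Projection onto $\R_+^N$ does not increase distances, $\nabla F$ is bounded, and $F$ is convex. Hence
\[
u_{j+1}^2\le u_j^2-\frac2j\big(F(r^j)-F(r^*)\big)+\frac{C\log(2j)}{j^2}.
\]

There is $c_\gamma>0$ such that $F(r)-F(r^*)\ge c_\gamma$ whenever $\|r-r^*\|\ge\gamma/4$. So, for large $i$ and all $j>i_0$,
\[
u_j\ge\gamma/4\ \Longrightarrow\ u_{j+1}^2\le u_j^2-c_\gamma/j,\qquad\quad u_j<\gamma/4\ \Longrightarrow\ u_{j+1}\le\gamma/2.
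\]
In particular, once $u_j\le\gamma/2$, this remains true. Now $u_{i_0+1}^2=O((\log\log i)^2)$, while $\sum_{i_0<j<i}1/j\sim\log i$. For large $i$ it follows that $u_j\le\gamma/2$ for all $j\ge i$. For these $j$ we also have $\|b^j-\eeta\|\le\gamma/2$.
\end{pf}

Fix $v$, and let $\mu=s_v(\theta^*)-\eta_v>0$. We have
\[
Q_v(t)=\max_{0\le n\le t}I_t(n),\qquad I_t(n)=\sum_{l=0}^{n-1}\big(A_v(t-l)-\sigma_v(t-l)\big).
\]
We treat large and small $n$ separately.

\emph{Large $n$.} Let $g$ solve the Poisson equation for $P_{\theta^*}$ and $f=k_v/T$. Choose $\gamma$ so that $|P_\theta g-P_{\theta^*}g|\le\mu/4$ whenever $\|\theta-\theta^*\|\le\gamma$. Let $R_t$ be the event that the parameter is within $\gamma$ of $\theta^*$ in every slot after $\sqrt t$. These slots lie in epochs of index at least $c\log t-C$. By Lemma~\ref{lem:conv}, $\pr\{R_t^c\}$ decays faster than any power of $t$.

Apply identity (\ref{eq:mart}), with $\theta^*$, to the complete frames among the $n$ slots ending at $t$. In each term of the sum on the right, replace $P_{\theta^*}$ by the matrix actually used in that frame. The sum becomes a martingale with bounded increments. On $R_t$, the replacement costs at most $\mu/4$ for each frame that starts after slot $\sqrt t$. The other frames cost $O(\sqrt t)$ in total, and they are involved only if $n\ge t-\sqrt t$.

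Thus, for $n$ and $t$ large and on $R_t$, the quantity $I_t(n)$ is at most $-\mu n/2$ plus two martingale sums, one for services and one for arrivals. Each has at most $n$ bounded increments. By Azuma's inequality,
\[
\pr\{I_t(n)>0,\ R_t\}\le Ce^{-cn}.
\]
Since $I_t(n)\le n$, for every $L$ and all large $t$ we get
\begin{equation}\label{eq:trunc}
0\le\Ex\{Q_v(t)^p\}-\Ex\Big\{\Big(\max_{0\le n\le L}I_t(n)\Big)^p\Big\}\le C\sum_{n>L}n^pe^{-cn}+t^p\,\pr\{R_t^c\}.
\end{equation}
The same estimate, without the last term, holds for the stationary system frozen at $\theta^*$. In particular, $\Ex\{(Q_v^*)^p\}<\infty$.

\emph{Small $n$.} Fix $L$ and $L'$. Take the last frame boundary that is at least $L'$ frames before slot $t-L$. From there, couple the actual system with one that starts in the same state and uses $\theta^*$. The transition probabilities are continuous in $\theta$, so by Lemma~\ref{lem:conv} the two systems agree up to slot $t$ with probability tending to one. By (\ref{eq:doeblin}), the frozen system is within $(1-\kappa(\theta^*))^{L'}$ of stationarity after $L'$ frames.

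Let $t\to\infty$ and then $L'\to\infty$. The joint law of the arrivals and schedules in the last $L$ slots converges to the stationary one. That law does not depend on $t$ modulo $T$, as noted after Lemma~\ref{lem:gibbs}. So the truncated moment in (\ref{eq:trunc}) converges to its stationary counterpart. Letting $L\to\infty$ proves (iii). \hfill$\Box$

\end{document}
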